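\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ax}{Property}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{On the Choice of $k$ That Makes $k$-Means Rich and Centric-Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K{\l}opotek and K{\l}opotek proved that, for fixed $k$, the global optimum of $k$-means satisfies scale-invariance, centric consistency and $k$-richness. We show that $k$-richness can be replaced by Kleinberg's unweakened richness when $k$ is chosen from the data. Our function is defined on all Euclidean data sets of at least three points, needs no gaps between clusters, and always returns a global optimum of $k$-means. It chooses $k$ by maximizing a weighted between-cluster sum of squares. We find the exact order of the steepest weights compatible with richness in each dimension. We also prove a converse: every rule that chooses $k\ge2$ from the scree plot and respects scale-invariance and centric consistency maximizes such a weighted sum on all strictly convex plots. Finally, we determine how much richness survives when motion consistency is added.
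\end{abstract}

\section{Introduction}

A clustering method has to decide how many groups the data contain and which objects belong to each. The axioms of Kleinberg \cite{Kl} concern both decisions, and he proved that no method satisfies all of them. Reconciling them with $k$-means has mostly meant giving up the first decision, by fixing the number of clusters. This paper restores it.

\begin{definition}
Let $S=\{1,\dots,n\}$. A \emph{configuration} is a tuple $X=(x_1,\dots,x_n)$ of points of $\R^m$. It is a \emph{data set} if the points are pairwise distinct. A \emph{clustering function} $f$ assigns to each data set a partition $f(X)$ of $S$ that depends only on the distances $\|x_i-x_l\|$.
\end{definition}

\begin{ax}
The function $f$ is \emph{rich} if every partition of $S$ is one of its values. It is \emph{$\cK$-rich} if its values are exactly the partitions $\Gamma$ with $|\Gamma|\in\cK$. The cases $\cK=\{k\}$ and $\cK=\{2,\dots,n\}$ are called \emph{$k$-richness} and \emph{near-richness}.
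\end{ax}

\begin{ax}
The function $f$ is \emph{scale-invariant} if $f(tX)=f(X)$ for all $t>0$.
\end{ax}

Kleinberg's third axiom, consistency, fails for $k$-means even when $k$ is fixed. K{\l}opotek and K{\l}opotek \cite{KK17} proposed the following substitute. Let $\mu_T$ be the center (mean) of the points indexed by a non-empty set $T\subseteq S$. The \emph{contraction} $X^\lambda$ of $T$ replaces $x_i$ by $\mu_T+\lambda(x_i-\mu_T)$ for $i\in T$ and leaves the other points in place.

\begin{ax}
The function $f$ is \emph{centric-consistent} if $f(X^\lambda)=f(X)$ whenever the data set $X^\lambda$ is a contraction of a cluster of $f(X)$ with $0<\lambda\le1$.
\end{ax}

The $k$-means cost of a partition $\Gamma$ is $Q(\Gamma)=\sum_{C\in\Gamma}V(C)$, where
\begin{equation}\label{eq:V}
V(C)=\sum_{i\in C}\|x_i-\mu_C\|^2=\min_c\sum_{i\in C}\|x_i-c\|^2
=\frac1{|C|}\sum_{\{i,l\}\subseteq C}\|x_i-x_l\|^2 .
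\end{equation}
Its between-cluster sum of squares is
\begin{equation}\label{eq:B}
B(\Gamma)=V(S)-Q(\Gamma)=\sum_{C\in\Gamma}|C|\,\|\mu_C-\mu_S\|^2 .
\end{equation}
Let $Q_k$ be the least cost of a partition into $k$ clusters, and let $B_k=Q_1-Q_k$. We call $\Gamma$ \emph{optimal} if $Q(\Gamma)=Q_{|\Gamma|}$. We write $B(\Gamma;X)$, $B_k(X)$ and so on when the configuration needs to be shown. The algorithm $k$-means-ideal returns an optimal partition into a prescribed number $k$ of clusters. The theorem we improve is the following.

\begin{theorem}[\cite{KK17}; also {\cite[Theorem 35]{KK22}}]\label{thm:old}
For fixed $k$, $k$-means-ideal is scale-invariant, $k$-rich and centric-consistent.
\end{theorem}

The difficulty in letting $k$ vary is that a contraction changes the costs $Q_1,Q_2,\dots$ by different amounts. The old partition stays optimal for its own $k$, but a different $k$ may now look better. We obtain these results.

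\begin{itemize}
\item Choosing $k$ to maximize $w_kB_k$ preserves scale-invariance and centric consistency, for any positive weights $w_k$ (Section \ref{sec:centric}).
\item With $w_k=1+1/(4k^2)$, Theorem \ref{thm:old} extends from one value of $k$ to every set of values $k\ge2$, and to full richness, in every dimension. This is our main result, Theorem \ref{thm:main} (Section \ref{sec:rich}).
\item The largest relative penalty on the $k$-th cluster that is compatible with near-richness in $\R^m$ has order exactly $k^{-1-2/m}$. In unrestricted dimension the threshold is $1/(k-1)$ (Section \ref{sec:rate}).
\item On strictly convex scree plots, and up to ties, these are the only rules based on the plot that satisfy the two invariance axioms (Section \ref{sec:unique}).
\item If the motion consistency of \cite{KK17} is added, richness becomes impossible. For $m\ge2$ we characterize the attainable ranges that contain $\{S\}$. One of them consists of all partitions with at most $n-2$ clusters (Section \ref{sec:motion}).
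\end{itemize}

Section \ref{sec:prev} reviews related work, and Section \ref{sec:concl} lists what remains open.

\section{Previous work}\label{sec:prev}

Two routes beyond $k$-richness are considered in the 2017 preprint \cite{KK17}. The first is a threshold linkage function unrelated to $Q$, offered as an example of near-richness together with centric consistency.\footnote{It links points whose distance is below $1/(n+1)$ of the diameter. As defined, it is not centric-consistent. It splits $(0,19,82,100)$ into two pairs, but separates $0$ from $19$ once the second pair is contracted to $(88,94)$.} The second lets $k$ vary, but only for data with wide gaps, and excludes small clusters. Later results of this second kind \cite{KK22b,K23} also assume separated data and exclude one-element clusters.

The closest result without a separation assumption is \cite[Theorem 32]{KK22}. It concerns repeated bisection by 2-means, stopped when the relative decrease of a cluster's cost is too small or when a cap on the number of clusters is reached. This algorithm is shown to be scale-invariant, centric-consistent, and rich up to the cap. As its authors note, it does not optimize $Q$. Removing the cap does not give richness either, since a two-element cluster loses its entire cost on bisection and is then always split.

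The same authors \cite[Theorem 4]{KK22b} study the choice of $k$ by the quotient $(B_k-B_{k-1})/(B_{k+1}-B_k)$. They argue that a contraction does not lower this quotient at the chosen $k$. That leaves its other values uncontrolled, and Section \ref{sec:unique} shows that the rule is not centric-consistent.

Cohen-Addad, Kanade and Mallmann-Trenn \cite{CKM} also determine $k$ from the costs, but require consistency only when the chosen $k$ stays the same. Kuroda et al.\ \cite{KDGT} obtain analogues of all three of Kleinberg's axioms by returning a hierarchy. Here the output is a single partition, and the preservation of $k$ is part of the conclusion.

Several of our ingredients are borrowed. Indices of the form $w_kB_k$ are old: on the line, the criterion of Ratkowsky and Lance \cite{RL} is equivalent to maximizing $B_k/k$. The use of convexity in $\lambda$, with a comparison at $\lambda=0$ and $\lambda=1$, comes from \cite{KK17}. Section \ref{sec:unique} uses the spectral bound for $k$-means \cite{Zha} and a theorem of Saks and Yu \cite{SY} from mechanism design.

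\section{$k$-means with variable $k$ fitting centric consistency}\label{sec:centric}

\begin{definition}
Fix an order on the partitions of $S$ in which those with fewer clusters come first. Let $\emptyset\ne\cK\subseteq\{2,\dots,n\}$, and let $w_k>0$ for $k\in\cK$. We denote by $f_w(X)$ the first partition that maximizes the \emph{score} $w_{|\Gamma|}B(\Gamma;X)$ subject to $|\Gamma|\in\cK$.
\end{definition}

By \eqref{eq:V} and \eqref{eq:B}, $f_w$ is a scale-invariant clustering function, and its value is always an optimal partition.

We need a few standard facts. Adding a point $x$ to a cluster $C$ raises its cost by $\frac{|C|}{|C|+1}\|x-\mu_C\|^2$. Removing a point $x$ from a cluster with $|C|\ge2$ lowers its cost by $\frac{|C|}{|C|-1}\|x-\mu_C\|^2$. In particular $B_k\le B_{k+1}$, strictly if $Q_k>0$. We say that a partition \emph{keeps $T$ together} if $T$ lies in one of its clusters.

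\begin{lemma}\label{lem:basic}
Let $X$ be a configuration.
\begin{enumerate}
\item[(a)] Any partition can be replaced by one that keeps coinciding points together, without raising the cost or the number of clusters.
\item[(b)] If $X$ has at least $k$ distinct points, then in an optimal partition into $k$ clusters each point is strictly closer to its own center than to any other.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), assign each point to the nearest of the old centers, breaking ties in a fixed order.

For (b), suppose that $i\in C$ and $\|x_i-\mu_{C'}\|\le\|x_i-\mu_C\|$ for another cluster $C'$. If $x_i\ne\mu_C$, then $|C|\ge2$, and moving $i$ to $C'$ lowers the cost. Otherwise $\mu_C=\mu_{C'}$, and the two clusters can be merged at no cost. One of the resulting $k-1$ clusters contains two distinct points, and splitting off a point other than its center lowers the cost.
\end{proof}

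By (b), the clusters of an optimal partition of a data set have disjoint convex hulls. So contracting one of them with $0<\lambda\le1$ again gives a data set.

\begin{lemma}\label{lem:contract}
Let $X^\lambda$, $0\le\lambda\le1$, be the contraction of a non-empty set $T$. Let $B_j^T(X)$ be the maximum of $B(\Delta;X)$ over partitions $\Delta$ that have at most $j$ clusters and keep $T$ together. Then $B_j^T(X)\le B_j(X)$, and:
\begin{enumerate}
\item[(a)] if $\Delta$ keeps $T$ together, then $B(\Delta;X^\lambda)=B(\Delta;X)$;
\item[(b)] if $|\Delta|=j$, then $B(\Delta;X^\lambda)\le\lambda B(\Delta;X)+(1-\lambda)B_j^T(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality holds because $B_j$ is non-decreasing in $j$. In case (a), none of the centers in \eqref{eq:B} moves.

In general these centers are affine functions of $\lambda$, so $B(\Delta;X^\lambda)$ is convex in $\lambda$. It therefore suffices to prove (b) at $\lambda=0$. The points of $T$ coincide in $X^0$. Lemma \ref{lem:basic}(a) gives a partition $\Delta'$, with at most $j$ clusters and keeping $T$ together, such that
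\[
B(\Delta;X^0)\le B(\Delta';X^0)=B(\Delta';X)\le B_j^T(X).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cc}
For every $\cK$ and all positive weights, $f_w$ is centric-consistent.
\end{theorem}

\begin{proof}
Let $\Gamma=f_w(X)$ have score $M$, and contract $T\in\Gamma$ with $0<\lambda\le1$. By Lemma \ref{lem:contract}(a), the score of $\Gamma$ remains $M$. If $|\Delta|=j\in\cK$, then $w_jB_j^T(X)\le M$, so
\[
w_jB(\Delta;X^\lambda)\le\lambda\,w_jB(\Delta;X)+(1-\lambda)M\le M .
\]
Equality throughout requires $w_jB(\Delta;X)=M$. Thus $\Gamma$ is still a maximizer and no new maximizer appears. Hence $\Gamma$ is still the first one.
\end{proof}

\section{From $k$-richness to richness}\label{sec:rich}

Each partition must now beat all others on some data set. Wide gaps are not enough for this, because a coarser partition may explain almost as much variance and has a larger weight. The positions of the clusters have to compensate for their sizes.

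Let $\Gamma$ have clusters of sizes $n_1\ge\dots\ge n_k$, and put $t_i=\sqrt{n_i}$. Given $s_1,\dots,s_k\in\R^m$, let $Y$ be the configuration that places the whole $i$-th cluster at $s_i/t_i$. The union of the clusters indexed by $A\subseteq\{1,\dots,k\}$ has cost
\begin{equation}\label{eq:W}
W(A)=\min_c\sum_{i\in A}\|s_i-t_ic\|^2
=\sum_{i\in A}\|s_i\|^2-\frac{\|\sum_{i\in A}t_is_i\|^2}{\sum_{i\in A}t_i^2}.
\end{equation}
By \eqref{eq:W} and Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:QY}
Q_1(Y)\le\sum_i\|s_i\|^2,\qquad Q_j(Y)\ge\min\sum_AW(A),
\end{equation}
where the minimum is over partitions of $\{1,\dots,k\}$ into at most $j$ groups $A$.

\begin{lemma}\label{lem:crit}
Let the weights be strictly decreasing, let $k\in\cK$, and let the points $s_i/t_i$ be distinct. Suppose that
\begin{equation}\label{eq:crit}
w_j\Big(1-\frac{Q_j(Y)}{Q_1(Y)}\Big)<w_k\qquad\text{for all }j\in\cK,\ j<k .
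\end{equation}
Then $f_w(X)=\Gamma$ for all data sets $X$ sufficiently close to $Y$.
\end{lemma}

\begin{proof}
At $Y$ the score of $\Gamma$ is $w_kQ_1(Y)>0$. Partitions with fewer clusters score less by \eqref{eq:crit}. Those with more clusters have a smaller weight. Any other partition with $k$ clusters joins two distinct points, so it has positive cost. Thus $\Gamma$ is the unique maximizer at $Y$, and by continuity also near $Y$.
\end{proof}

The partition $\{S\}$ has $B=0$, so it needs a separate convention. We allow it only when $f_w$ groups no points at all. Let $\rho(X)$ be the ratio of the largest to the smallest distance in $X$. For $\cK=\{2,\dots,n\}$ put
\[
f_w^*(X)=\begin{cases}
\{S\}&\text{if }|f_w(X)|=n\text{ and }\rho(X)>n-\frac12,\\
f_w(X)&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $w_k=1+\frac1{4k^2}$.
\begin{enumerate}
\item[(a)] For every $n\ge2$ and every non-empty $\cK\subseteq\{2,\dots,n\}$, the function $f_w$ is scale-invariant, $\cK$-rich and centric-consistent in $\R^m$.
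\item[(b)] For every $n\ge3$, the function $f_w^*$ is scale-invariant, rich and centric-consistent in $\R^m$.
\end{enumerate}
On every data set, both functions return a global minimum of the $k$-means cost for the $k$ that they choose.
\end{theorem}

Theorem \ref{thm:old} is the case $\cK=\{k\}$. The condition $n\ge3$ in (b) is necessary, since all two-point data sets are similar \cite{KK17}.

\begin{proof}
(a) Only $\cK$-richness remains to be shown, and it suffices to work on a line. Take $s_i=i-1$. The points $s_i/t_i$ are strictly increasing. Let $A$ have $p$ elements. The non-negative sequences $s_i$ and $t_i$ are oppositely ordered, so Chebyshev's sum inequality and the Cauchy--Schwarz inequality give
\[
\Big(\sum_At_is_i\Big)^2\le\frac1{p^2}\Big(\sum_At_i\Big)^2\Big(\sum_As_i\Big)^2
\le\frac1p\Big(\sum_At_i^2\Big)\Big(\sum_As_i\Big)^2 .
\]
Hence
\[
W(A)\ge\sum_As_i^2-\frac1p\Big(\sum_As_i\Big)^2\ge\frac{p^3-p}{12}.
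\]
The last step holds because, by \eqref{eq:V}, $p$ distinct integers cost at least as much as $p$ consecutive ones.

The cubes of at most $j$ positive numbers with sum $k$ add up to at least $k^3/j^2$. So \eqref{eq:QY} yields
\begin{equation}\label{eq:line}
Q_j(Y)\ge\frac{k^3}{12}\Big(\frac1{j^2}-\frac1{k^2}\Big),\qquad Q_1(Y)<\frac{k^3}3 .
\end{equation}
For $j<k$, put $a=1/(4j^2)$ and $b=1/(4k^2)$. Then
\[
w_j\Big(1-\frac{Q_j(Y)}{Q_1(Y)}\Big)<(1+a)(1-a+b)=1+b-a(a-b)<w_k ,
\]
and Lemma \ref{lem:crit} applies.

(b) Scale-invariance is clear. If $f_w^*(X)=\{S\}$, a contraction multiplies all distances by $\lambda$. If $f_w^*(X)$ consists of singletons, a contraction changes nothing. In all other cases Theorem \ref{thm:cc} applies. So $f_w^*$ is centric-consistent.

By (a), $f_w^*$ attains every partition with between $2$ and $n-1$ clusters. The data set $(0,1,\dots,n-1)$ is the configuration $Y$ of the partition into singletons. It has $\rho=n-1$, so $f_w^*$ returns singletons on it.

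Finally, the data set $(0,1,\dots,n-2,n)$ consists of distinct integers and has $Q_1\le n(n/2)^2<n^3/3$. It therefore also satisfies \eqref{eq:line} with $k=n$, and $f_w$ returns singletons on it. Here $\rho=n$, so $f_w^*$ returns $\{S\}$.
\end{proof}

\section{Richness versus the penalty for additional clusters}\label{sec:rate}

The weights of Theorem \ref{thm:main} penalize an additional cluster only slightly. This is unavoidable on the line, and the permitted penalty grows with the dimension. For an infinite sequence $w_2>w_3>\dots>0$ put
\[
\gamma_k=1-w_k/w_{k-1}\qquad(k\ge3).
\]
In this section $\cK=\{2,\dots,n\}$.

\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item[(a)] Fix $m$. For $f_w$ to be near-rich in $\R^m$ for every $n$, it is sufficient that $\gamma_k\le k^{-1-2/m}/(512m^2)$ for all $k\ge3$, and necessary that $\gamma_k\le64\,k^{-1-2/m}$ for all $k\ge3$.
\item[(b)] If the dimension may depend on $n$, it is sufficient that $\gamma_k<1/(k-1)$ for all $k\ge3$, and necessary that $\gamma_k\le1/(k-1)$ for all $k\ge3$.
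\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha=2/m$. Any $p\ge2$ points of $\R^m$ at mutual distances at least $1$ have a cost $V$ with
\begin{equation}\label{eq:pack}
V\ge\frac{p-1}2\qquad\text{and}\qquad V\ge\frac{p^{1+\alpha}}{128}.
\end{equation}
The first bound follows from \eqref{eq:V}. For the second, put $r=\sqrt{2V/p}$, so that $r\ge\frac12$. At least $p/2$ of the points lie within distance $r$ of the center. The open balls of radius $\frac12$ around them are disjoint, so $p/2\le(2r+1)^m\le(4r)^m$. Thus $r\ge p^{1/m}/8$, which gives the bound.

\emph{Necessity.} Take $n=k$ and a data set on which $f_w$ returns singletons. Scale it so that its smallest distance is $1$. Comparison with the partition that merges a closest pair gives $w_kQ_1\ge w_{k-1}(Q_1-\frac12)$, that is, $\gamma_k\le1/(2Q_1)$. Both necessary conditions now follow from \eqref{eq:pack}.

\emph{Sufficiency in (a).} Let $s_1,\dots,s_k$ be distinct points of the grid $\{0,\dots,\lceil k^{1/m}\rceil-1\}^m$, listed by non-decreasing norm. Then $Q_1(Y)<mk^{1+\alpha}$. Fix any $c$ and put $\varepsilon_i=\|s_i-t_ic\|$. For $i<l$,
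\[
0\le(t_i-t_l)\|c\|\le(\|s_i\|+\varepsilon_i)-(\|s_l\|-\varepsilon_l)\le\varepsilon_i+\varepsilon_l ,
\]
and therefore $\|s_i-s_l\|\le2(\varepsilon_i+\varepsilon_l)$. In particular, the points $s_i/t_i$ are distinct. For $|A|=p$ we obtain
\[
\frac1p\sum_{\{i,l\}\subseteq A}\|s_i-s_l\|^2\le8\sum_{i\in A}\varepsilon_i^2 .
\]
Minimizing over $c$ and using \eqref{eq:pack} gives $W(A)\ge(p^{1+\alpha}-p)/1024$, which also holds for $p=1$. By \eqref{eq:QY} and convexity of $p\mapsto p^{1+\alpha}$, for $2\le j<k$,
\[
\frac{Q_j(Y)}{Q_1(Y)}>\frac{j^{-\alpha}-k^{-\alpha}}{1024\,m}
=\frac1{512m^2}\int_j^kx^{-1-\alpha}\,dx
\ge\sum_{i=j+1}^k\gamma_i\ge1-\frac{w_k}{w_j}.
\]
This is \eqref{eq:crit}.

\emph{Sufficiency in (b).} Take orthonormal $s_1,\dots,s_k$ in $\R^n$. Then \eqref{eq:W} gives $W(A)=|A|-1$, so $Q_1(Y)=k-1$ and $Q_j(Y)\ge k-j$. The hypothesis says that $(k-1)w_k$ is strictly increasing, which implies \eqref{eq:crit}.
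\end{proof}

The weights of Theorem \ref{thm:main} have $\gamma_k\sim1/(2k^3)$, the largest possible order on the line. In unrestricted dimension one may even maximize $B_k/k$.

\section{Uniqueness of the choice of $k$}\label{sec:unique}

In practice $k$ is often read off a plot of the optimal costs. We show that the axioms then force the form of our rule.

\begin{definition}
Fix $K\ge3$. The \emph{scree plot} of a data set with more than $K$ points is $(Q_1,\dots,Q_K)$. It is \emph{strictly convex} if the differences $Q_{j-1}-Q_j$ strictly decrease in $j$. A \emph{scree rule} is any map $\kappa$ from scree plots to $\{2,\dots,K\}$. A clustering function, defined for all $n>K$ and all dimensions, \emph{follows} $\kappa$ if it always returns an optimal partition into $\kappa(Q_1,\dots,Q_K)$ clusters.
\end{definition}

No regularity of $\kappa$ is assumed, and it need not arise from any index.

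\begin{theorem}\label{thm:unique}
Let a scale-invariant and centric-consistent clustering function follow a scree rule $\kappa$. Then there are a non-empty set $\cK\subseteq\{2,\dots,K\}$ and positive weights $w_k$ such that, on every strictly convex plot,
\[
\kappa(Q_1,\dots,Q_K)\in\operatorname*{arg\,max}_{k\in\cK}\ w_k(Q_1-Q_k).
\]
Conversely, for every such $\cK$ and $w$, the function $f_w$ follows a scree rule and has both properties.
\end{theorem}

The converse follows from the definition of $f_w$ and Theorem \ref{thm:cc}. For the direct part, we construct data sets with a prescribed plot on which a contraction lowers exactly one of the numbers $B_j$. This makes $\kappa$ monotone, and monotonicity produces the weights. Throughout the proof, $f$ and $\kappa$ satisfy the hypothesis of the theorem.

\subsection{Data sets with a prescribed plot}

For $\beta=(\beta_2,\dots,\beta_K)$ put $\beta_1=0$ and $\delta_j=\beta_j-\beta_{j-1}$. Let
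\[
D=\{\beta:\ \delta_2>\delta_3>\dots>\delta_K>0\}.
\]
This is an open convex cone. A plot is determined by $\beta=(B_2,\dots,B_K)$ and $Q_K>0$, and it is strictly convex exactly when $\beta\in D$.

For $2\le j\le K$, let $u_j\in\R^K$ be the normalization of the vector with entries $0$ before position $j-1$, entry $K-j+1$ at position $j-1$, and entries $-1$ after it. These vectors are orthonormal. Moreover, $u_2,\dots,u_j$ span the zero-sum vectors that are constant on the clusters of
\[
\Lambda_j=\big\{\{1\},\dots,\{j-1\},\{j,\dots,K\}\big\}.
\]
For $\beta\in D$ and $1\le i\le K$, put $a_i=(\sqrt{\delta_j}\,u_j(i))_{j=2}^K\in\R^{K-1}$. These $K$ points are affinely independent.

Let $N\ge1$ and $0\le\sigma_1,\dots,\sigma_K<\delta_K$. We define a configuration $R$ of $K$ \emph{blocks} of $N$ points each by listing the columns of its coordinate matrix:
\begin{itemize}
\item $\sqrt{\delta_j}\,\tilde u_j$ for $2\le j\le K$, where $\tilde u_j$ equals $u_j(i)/\sqrt N$ on block $i$;
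\item $\sqrt{\sigma_i}\,v$ for $1\le i\le K$, where $v$ runs through an orthonormal basis of the zero-sum vectors supported on block $i$.
\end{itemize}
Block $i$ is thus a regular simplex centered at $a_i/\sqrt N$, padded with zeros. If all $\sigma_i$ are positive, $R$ is a data set. We identify partitions of $\{1,\dots,K\}$ with the corresponding partitions of $R$ into unions of blocks.

\begin{lemma}\label{lem:ref}
For $2\le j\le K$, the unique optimal partition of $R$ into $j$ clusters is $\Lambda_j$, and $B_j(R)=\beta_j$. Also $Q_K(R)=(N-1)\sum_i\sigma_i$.
\end{lemma}

\begin{proof}
Let $|\Delta|=j$. Let $P$ be the orthogonal projection onto the $(j-1)$-dimensional space of zero-sum vectors constant on the clusters of $\Delta$. By \eqref{eq:B}, $B(\Delta)$ is the sum of $\|Py\|^2$ over all columns $y$.

The vectors $\tilde u_l$ and $v$ form an orthonormal basis of the zero-sum vectors. So the squared lengths of their projections lie in $[0,1]$ and add up to $j-1$. Since $\delta_2>\dots>\delta_K>\max_i\sigma_i$, it follows that $B(\Delta)\le\delta_2+\dots+\delta_j=\beta_j$. Equality holds exactly when $P$ fixes $\tilde u_2,\dots,\tilde u_j$, that is, when $\Delta=\Lambda_j$. Finally, $Q_1(R)=\beta_K+(N-1)\sum_i\sigma_i$.
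\end{proof}

\begin{lemma}\label{lem:level}
On strictly convex plots, $\kappa$ depends only on $\beta$. Moreover, $\kappa(t\beta)=\kappa(\beta)$ for $t>0$.
\end{lemma}

\begin{proof}
Let $\beta\in D$ and $q>q'>0$. Choose $N\ge2$ with $q/(N-1)<\delta_K$. Choose positive $\sigma_i$ with $(N-1)\sum_i\sigma_i=q$ and $(N-1)\sum_{i\ge2}\sigma_i<q'$.

Block $1$ is a cluster of every $\Lambda_j$, hence of $f(R)$. Contracting it replaces $\sigma_1$ by $\lambda^2\sigma_1$. For a suitable $\lambda$, this changes $Q_K$ from $q$ to $q'$ and leaves $\beta$ fixed. By centric consistency, $\kappa$ does not change. The second claim follows from scale-invariance.
\end{proof}

\subsection{Lowering a single value $B_j$}

Let $e_j$ be the unit vector of the coordinate $\beta_j$.

\begin{lemma}\label{lem:local}
For every $\beta^0\in D$ and $j\in\{2,\dots,K\}$ there are a neighborhood $U'\subseteq D$ of $\beta^0$ and $\eta>0$ with the following property. If $\beta\in U'$, $\kappa(\beta)\ne j$, $0\le s\le\eta$ and $\beta-se_j\in D$, then $\kappa(\beta-se_j)=\kappa(\beta)$.
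\end{lemma}

\begin{proof}
We add to $R$ one point that joins block $1$ for every number of clusters in $\{2,\dots,K\}$ except $j$.

\emph{The extra point.} Let $c_l$ be the mean of $a_l,\dots,a_K$. Apart from $a_1$, the centers that $\Lambda_2,\dots,\Lambda_K$ have on $(a_1,\dots,a_K)$ form the set
\[
Z=\{a_2,\dots,a_{K-1},c_2,\dots,c_K\}.
\]
By affine independence, the listed points are distinct. Hence $c_j$ is a center of $\Lambda_j$ and of no other $\Lambda_l$. All of $Z$ lies in the hyperplane $H$ through $a_2,\dots,a_K$, while $a_1\notin H$.

At $\beta^0$, let $\nu$ be the unit normal of $H$ with $h=\langle a_1-c_j,\nu\rangle>0$. Choose $\tau\ne0$ such that
\[
0<\|a_1-c_j\|^2-2\tau h<\min_{c\in Z\setminus\{c_j\}}\|c-c_j\|^2 ,
\]
and put $z=c_j+\tau\nu$. We have $\|z-c\|^2=\tau^2+\|c-c_j\|^2$ for $c\in H$, and $\|z-a_1\|^2=\tau^2+\|a_1-c_j\|^2-2\tau h$. Therefore
\begin{equation}\label{eq:z}
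0<\|z-c_j\|<\|z-a_1\|<\|z-c\|\qquad\text{for all }c\in Z\setminus\{c_j\}.
\end{equation}
With $z$ held fixed, \eqref{eq:z} persists for all $\beta$ in a closed ball $U\subset D$ of some radius $r>0$ around $\beta^0$. Let $X(\beta)$ consist of $R$, with all $\sigma_i$ equal to $\sigma$, and the point $z/\sqrt N$ padded with zeros. Let $T$ consist of block $1$ and this extra point.

\emph{The optimal partitions.} First let $\sigma=0$, and let $2\le l\le K$. By Lemma \ref{lem:basic}(b), an optimal partition of $X(\beta)$ into $l$ clusters keeps each block together. It thus induces a partition $\Delta$ of $\{1,\dots,K\}$ with at most $l$ clusters. If the extra point is alone, the cost equals that of $\Delta$ on $(a_1,\dots,a_K)$. If it joins $p$ blocks with center $c/\sqrt N$, the cost is larger by
\begin{equation}\label{eq:extra}
\frac1N\cdot\frac{pN}{pN+1}\,\|z-c\|^2 .
\end{equation}
By Lemma \ref{lem:ref} with $N=1$ and compactness of $U$, every such $\Delta\ne\Lambda_l$ costs more than $\Lambda_l$ on $(a_1,\dots,a_K)$, by an amount bounded away from zero on $U$. So for large $N$, uniformly on $U$, we have $\Delta=\Lambda_l$. The extra point is then not alone, since $\Lambda_l$ already has $l$ clusters. By \eqref{eq:z} and \eqref{eq:extra}, for large $N$ it joins block $1$ if $l\ne j$, and joins the blocks $j,\dots,K$ if $l=j$.

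The optimal partition into $l$ clusters is therefore unique. It has $T$ as a cluster if $l\ne j$, and it splits $T$ if $l=j$.

\emph{Attaining a given plot.} The continuous map $\Phi(\beta)=(B_l(X(\beta)))_{l=2}^K$ satisfies $\Phi(\beta)=\beta+O(1/N)$ uniformly on $U$. Fix a large $N$ for which also $\|\Phi(\beta)-\beta\|\le r/2$ on $U$.

Next fix $\sigma>0$ so small that the same partitions remain uniquely optimal for all $\beta\in U$. This is possible because $U$ is compact and there are finitely many partitions. Now $X(\beta)$ is a data set. The map $\Phi$ is unchanged, because the block centers do not depend on $\sigma$.

Let $U'$ be the open ball of radius $r/2$ around $\beta^0$. For $\beta'\in U'$, the map $\beta\mapsto\beta'+\beta-\Phi(\beta)$ sends $U$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(\beta)=\beta'$. Hence $U'\subseteq\Phi(U)$.

\emph{The contraction.} Let $X=X(\beta)$ with $\beta\in U$, and contract $T$. By Lemma \ref{lem:contract}, $B_l(X^\lambda)=B_l(X)$ for all $l\in\{2,\dots,K\}\setminus\{j\}$, while
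\[
B_j(X^{1/2})\le B_j(X)-\tfrac12\big(B_j(X)-B_j^T(X)\big).
\]
The difference $B_j(X)-B_j^T(X)$ is positive, because the unique optimal partition into $j$ clusters splits $T$ and $B_{j-1}(X)<B_j(X)$. It is continuous in $\beta$, so it is at least some $2\eta>0$ on $U$.

By continuity in $\lambda$, every vector $\Phi(\beta)-se_j$ with $0\le s\le\eta$ is realized by some $X^\lambda$ with $\frac12\le\lambda\le1$. If $\kappa$ does not choose $j$ on $X$, then $T$ is a cluster of $f(X)$, so $f(X^\lambda)=f(X)$. Together with $U'\subseteq\Phi(U)$ and Lemma \ref{lem:level}, this proves the claim.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $\beta,\beta'\in D$ and $k=\kappa(\beta)$. If $\beta'\le\beta$ coordinatewise and $\beta'_k=\beta_k$, then $\kappa(\beta')=k$.
\end{lemma}

\begin{proof}
The segment from $\beta$ to $\beta'$ is a compact subset of $D$. For each $j$, cover it by finitely many of the neighborhoods from Lemma \ref{lem:local}. This gives an $\varepsilon>0$ such that every point within $\varepsilon$ of the segment lies in $D$, and the lemma applies at that point for all $j$ and all $s\le\varepsilon$.

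Cut the segment into pieces shorter than $\varepsilon$. Cross each piece by lowering one coordinate $j\ne k$ at a time. Every step preserves the value $k$.
\end{proof}

\subsection{Recovering the weights}

We use the one-agent case of the theorem that weak monotonicity implies truthfulness on convex domains.

\begin{theorem}[Saks and Yu \cite{SY}]\label{thm:SY}
Let $I$ be a finite set, let $E\subseteq\R^I$ be convex, and let $\varphi:E\to I$. Suppose that $b'_j-b'_k\ge b_j-b_k$ whenever $\varphi(b)=k$ and $\varphi(b')=j$. Then there are real numbers $\pi_k$, $k\in\varphi(E)$, such that for every $b\in E$ the value $\varphi(b)$ maximizes $b_k-\pi_k$ over $k\in\varphi(E)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $\beta,\beta'\in D$ with $\kappa(\beta)=k$ and $\kappa(\beta')=j\ne k$. We claim that
\begin{equation}\label{eq:wmon}
\beta'_j/\beta'_k>\beta_j/\beta_k .
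\end{equation}
By Lemma \ref{lem:level}, we may rescale so that $\beta'_k=\beta_k$. Suppose that $\beta'_j\le\beta_j$, and let $\beta''$ be the coordinatewise minimum of $\beta$ and $\beta'$. The minimum of two strictly increasing, strictly concave sequences has both properties, so $\beta''\in D$. It agrees with $\beta$ at $k$ and with $\beta'$ at $j$. Lemma \ref{lem:mono} then gives both $\kappa(\beta'')=k$ and $\kappa(\beta'')=j$. This contradiction proves \eqref{eq:wmon}.

In the coordinates $b_l=\log\beta_l$, the set $D$ is described by
\[
b_2<\dots<b_K,\qquad b_3<b_2+\log2,\qquad
b_l>\log\frac{e^{b_{l-1}}+e^{b_{l+1}}}2\quad(3\le l<K).
\]
This set is convex, because the logarithm of a sum of exponentials is a convex function. By \eqref{eq:wmon}, Theorem \ref{thm:SY} applies. Take $\cK=\kappa(D)$ and $w_k=e^{-\pi_k}$.
\end{proof}

Several familiar rules are thereby excluded. Maximizing $Q_{k-1}/Q_k$ contradicts Lemma \ref{lem:level}: for fixed $\beta$, it chooses $K$ when $Q_K$ is small and $2$ when $Q_K$ is large.

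For $K\ge4$, the elbow rules that maximize $\delta_k/\delta_{k+1}$ or $\delta_k-\delta_{k+1}$ over $2\le k<K$ are not centric-consistent either. When $\delta_2,\dots,\delta_{K-1}$ are close to one another, they choose $K-1$ for $\delta_K$ near $0$, and a smaller value for $\delta_K$ near $\delta_{K-1}$. In contrast, the maximizer of $w_k\beta_k$ over a subset of $\{2,\dots,K-1\}$ is generically unique and does not depend on $\delta_K$.

\section{Moving clusters: the limits of richness}\label{sec:motion}

The second substitute for consistency in \cite{KK17} concerns moving clusters apart. We use it in the form given there, which allows discontinuous moves.

\begin{ax}
A \emph{motion} of a partitioned data set translates each cluster by its own vector, so that no distance between centers decreases and the resulting clusters have disjoint convex hulls. The function $f$ is \emph{motion-consistent} if motions of the clusters of $f(X)$ do not change its value.
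\end{ax}

If the function in Theorem \ref{thm:unique} is also motion-consistent, its rule is constant on strictly convex plots. Indeed, increasing $\delta_2$ is a motion of $R$ with respect to every $\Lambda_k$, and it adds the same amount to all $\beta_j$. Letting this amount grow shows that all $k\in\kappa(D)$ have the same weight. Only the largest of them can then be chosen.

A function that sees more than the scree plot can do much better. The next theorem gives the exact limit, in the spirit of Kleinberg's characterization of ranges as antichains \cite{Kl}.

\begin{theorem}\label{thm:motion}
Let $m\ge2$ and $n\ge3$, and let $\cF$ be a family of partitions of $S$ that contains $\{S\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cF$ is the range of a scale-invariant, centric-consistent and motion-consistent clustering function in $\R^m$.
\item[(b)] No member of $\cF$ has $n$ clusters. If a member has $n-1$ clusters, its two-element cluster is a cluster of no other member.
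\end{enumerate}
The function in (a) can be chosen to return only optimal partitions. The implication from (a) to (b) also holds for $m=1$.
\end{theorem}

\begin{proof}
Assume (a), and suppose that $f(Y)$ consists of singletons. Every data set is a motion of $\varepsilon Y$ for small enough $\varepsilon>0$. So $f$ always returns singletons, contrary to $\{S\}\in\cF$.

Next let $f(Y)=\Gamma'$ have $n-1$ clusters, say with the pair $\{1,2\}$, and let this pair be a cluster of $f(X)=\Gamma$. After moving the clusters of $X$ far apart, we may assume that no other point lies on the segment $x_1x_2$. Apply an isometry and a small scale factor to $Y$. We can thus arrange that $y_2-y_1=\lambda(x_2-x_1)$ with $0<\lambda\le1$, and that all distances between centers of $\Gamma'$ are smaller in $Y$ than in $X$. The contraction $X^\lambda$ of $\{1,2\}$ is then a motion of $Y$ with respect to $\Gamma'$. Hence $\Gamma=f(X^\lambda)=\Gamma'$, which proves (b).

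Now assume (b). We record the number of clusters in their shapes and directions, which no permitted transformation changes. For $\Gamma\in\cF$ with $k=|\Gamma|\ge2$, let $d(\Gamma)>0$ be the largest diameter of a cluster. Call $\Gamma$ \emph{admissible} for $X$ if:
\begin{enumerate}
\item[(i)] its centers are more than $3n\,d(\Gamma)$ apart;
\item[(ii)] each cluster with at least three elements has $\rho\in(n+k-1,\,n+k)$;
\item[(iii)] the lines spanned by any two distinct two-element clusters make an angle in $(n^{-k-1},n^{-k})$.
\end{enumerate}
By (i), points of different clusters are more than $(3n-2)d(\Gamma)$ apart.

At most one partition is admissible for $X$. Suppose that $\Gamma\ne\Gamma'$ both are, with $d(\Gamma')\le d(\Gamma)$. Then $\Gamma'$ refines $\Gamma$, so $|\Gamma'|>|\Gamma|$. Every non-singleton cluster of $\Gamma'$ is a cluster of $\Gamma$. Otherwise it would lie properly in a cluster of $\Gamma$ with at least three elements and with $\rho>3n-2$, contrary to (ii). The intervals in (ii) are disjoint for different $k$, and so are those in (iii). Hence $\Gamma'$ has neither a cluster of size at least three nor two pairs. It therefore has $n-1$ clusters and shares its pair with $\Gamma$, contrary to (b).

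Let $f(X)$ be the admissible partition if there is one, and $\{S\}$ otherwise. Conditions (i)--(iii) depend only on distances. They are preserved by scaling, and by contractions and motions of the clusters of $\Gamma$. For the partition $\{S\}$, all these transformations are similarities. So $f$ has the three required properties.

To attain a given $\Gamma\in\cF$ with $k\ge2$ clusters, arrange each cluster of size $p\ge3$ along a line at $0,1,\dots,p-2,\,n+k-\frac12$. Give the $i$-th pair the direction with angle $\frac32\,i\,n^{-k-1}$ in a fixed plane. There are at most $n/2$ pairs, so (iii) holds. Then translate the clusters far apart. The partition $\{S\}$ is attained on equally spaced collinear points, where no candidate satisfies (i).

Finally, an admissible $\Gamma$ has $Q(\Gamma)\le n\,d(\Gamma)^2/2$ by \eqref{eq:V}. Any other partition with as many clusters joins points from two clusters of $\Gamma$, so it costs more than $(3n-2)^2d(\Gamma)^2/2$. Hence $\Gamma$ is optimal.
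\end{proof}

Thus richness, scale-invariance, centric consistency and motion consistency are contradictory in every dimension. For $m\ge2$, the last three are compatible with returning only optimal partitions and attaining every partition with at most $n-2$ clusters. For $n\ge4$ this range cannot be enlarged, because each pair $P$ is already a cluster of $\{P,S\setminus P\}$.

\section{Conclusions and future work}\label{sec:concl}

Once consistency is understood as centric consistency, $k$-means needs no weakening of Kleinberg's other two axioms. It suffices to choose $k$ by a weighted between-cluster sum of squares. On strictly convex scree plots the axioms force this form of rule, and richness limits how steep its weights can be. Adding motion consistency makes full richness impossible, although for $m\ge2$ only the partitions with $n-1$ or $n$ clusters need to be given up.

Our results concern exact optima and say nothing about the behavior of $k$-means heuristics. The convention by which $f_w^*$ returns $\{S\}$ and the function of Theorem \ref{thm:motion} settle what the axioms permit, and are not intended for practical use.

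Three questions remain open. Does Theorem \ref{thm:unique} extend to non-convex plots, or to rules that may also use $n$ and $m$? What are the best constants in Theorem \ref{thm:rate}(a)? Which ranges are attainable under motion consistency on the line?

\end{document}
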